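# A COUNTING PROOF OF THE KARR–SERFLING ERROR BOUNDS FOR RECONSTRUCTION OF A BOUNDED FUNCTION FROM SIGNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that a function $f$ on $[0,1]$, bounded in magnitude by a known constant, is observed through finitely many signs $\operatorname{sgn}(f(t_i)+x_i)$ and is estimated by scaled averages of these signs over subintervals. Karr and Serfling (1981) bound the uniform error in terms of the discrepancy of the noise values $x_i$ and the modulus of continuity of $f$. By a separate and longer argument they bound the $L^p$ error, $1\le p<\infty$, for $f$ of bounded variation. We derive both theorems from one count of the signs that are forced by the range of $f$, using no result from numerical integration or approximation theory. The uniform bound is recovered with its original constants, and the $L^p$ bound is strengthened by doubling both of its exponents.

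**1. Introduction.** Let $f(t)$, $0\le t\le1$, be an unknown function with $|f|\le B$, of which we observe only the $n$ signs $\operatorname{sgn}(f(t_i)+x_i)$. The noise values $x_i\in[-B,B]$ may be random or deterministic. Such data arise when a signal is dithered and then passed through a one-bit quantizer. A natural estimator $\hat f$ is obtained by dividing $[0,1]$ into intervals and taking, on each, $B$ times the average of the signs observed there. This paper gives an elementary proof of the two principal error bounds for that estimator.

Masry and Cambanis (1981) treat reconstruction of continuous $f$ under random noise. Karr and Serfling (1981) admit arbitrary noise and discontinuous $f$ by regarding the average of the signs as a quadrature rule. Their main result, Theorem 3.1 of their report, bounds $\|\hat f-f\|_\infty$. Its proof represents function values as integrals, places $\hat f$ between two quadrature sums, and applies Koksma's inequality to each. Their Theorem 4.1 bounds $\|\hat f-f\|_p$ for $f$ of bounded variation. That proof passes to a two-dimensional integral and draws on discrepancy estimates for planar sets from Niederreiter (1978), a quantitative Korovkin theorem of Berens and DeVore (1976), and an estimate for moduli of smoothness from Timan (1963). We know of no other proofs of these theorems.

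Our argument is as follows. Suppose that $m\le f\le M$ on an interval. Every noise value below $-M$ forces a negative sign there, and every noise value above $-m$ forces a positive sign. The definition of discrepancy says how many such values there must be, and this confines $\hat f$ to a neighborhood of $[m,M]$. Taking a maximum over the intervals gives the uniform bound, and summing over them gives the $L^p$ bound.

The comparison with $m$ and $M$ is due to Karr and Serfling, and the resulting pointwise inequality occurs in their proof of the uniform bound. For a constant signal, the identification of dithering error with discrepancy is essentially the definition; it is recorded for dithered rounding in Proposition 1 of Khilar (2026). A pointwise mean square bound for a similar estimator with random noise is given by Wang, Ishwar and Saligrama (2007). Our contribution is to obtain the pointwise inequality by a direct count and to show that it already contains the $L^p$ theorem. For the uniform bound, whose original proof is short once Koksma's inequality is granted, this removes that inequality, the integral representation and the auxiliary sums. For the $L^p$ bound it replaces the whole argument.

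Notation is fixed in Section 2, and the uniform bound is proved in Section 3. Section 4 treats $f$ of bounded variation in $L^p$. There, for a suitable design, we obtain the rate $O(n^{-1/(p+1)})$, which is the best possible worst-case rate for this estimator. General domains and sharpness of the constants are discussed in Section 5. None of the proofs relies on the works cited.

**2. Formulation and notation.** Let $B>0$ and let $|f(t)|\le B$, $0\le t\le 1$. Fix $0=t_0<t_1<\dots<t_J=1$ and put
$$I_j=[t_{j-1},t_j),\qquad \Delta_j=t_j-t_{j-1},\qquad \Delta=\max_j\Delta_j .$$
For $1\le j\le J$ and $1\le k\le K$, let $t_{jk}\in I_j$ and $u_{jk}\in[0,1]$ be arbitrary, repetitions being allowed. The noise added at $t_{jk}$ is $2Bu_{jk}-B$, and there are $n=JK$ observations. The estimator $\hat f$ takes on $I_j$ the value
$$\hat f_j=\frac BK\sum_{k=1}^K\operatorname{sgn}\bigl(f(t_{jk})+2Bu_{jk}-B\bigr),\tag{2.1}$$
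and $\hat f(1)=\hat f_J$. We take $\operatorname{sgn}0=0$, although the upper bounds hold with any value in $[-1,1]$.

Denote by $m_j$ and $M_j$ the infimum and supremum of $f$ on the closed interval $\bar I_j$, by $V(f)$ the total variation of $f$, and by $\omega(f;\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|$ its modulus of continuity. The norm $\|\cdot\|_\infty$ is the supremum over all of $[0,1]$.

The *discrepancy* of $u_{j1},\dots,u_{jK}$ is
$$D_j=\sup_{0<v<1}|F_j(v)-v|,\qquad\text{where } F_j(v)=\frac1K\#\{k:u_{jk}<v\}.$$
We use this definition in the form
$$\frac1K\#\{k:u_{jk}<v\}\ge v-D_j,\qquad \frac1K\#\{k:u_{jk}>v\}\ge 1-v-D_j,\qquad 0\le v\le1.\tag{2.2}$$
The first inequality follows from $F_j(w)\ge w-D_j$ as $w\uparrow v$, and is trivial for $v=0$. The second follows from $1-F_j(w)\ge1-w-D_j$ as $w\downarrow v$, and is trivial for $v=1$.

**3. The bound in $L^\infty$.** Inequality (3.2) below is Theorem 3.1 of Karr and Serfling (1981). No continuity is required of $f$.

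THEOREM 3.1. *Let $|f|\le B$ on $[0,1]$ and let $\hat f$ be defined by* (2.1). *Then for each $j$,*
$$|\hat f_j-f(t)|\le 2BD_j+(M_j-m_j),\qquad t\in\bar I_j.\tag{3.1}$$
*In particular,*
$$\|\hat f-f\|_\infty\le 2B\max_{1\le j\le J}D_j+\max_{1\le j\le J}\omega(f;\Delta_j).\tag{3.2}$$

PROOF. The $k$th sign in (2.1) is $-1$ whenever $u_{jk}<(B-M_j)/(2B)$, and is $+1$ whenever $u_{jk}>(B-m_j)/(2B)$. By (2.2), the proportions $r_-$ and $r_+$ of signs equal to $-1$ and $+1$ therefore satisfy
$$r_-\ge\frac{B-M_j}{2B}-D_j,\qquad r_+\ge\frac{B+m_j}{2B}-D_j .$$
As every sign lies in $[-1,1]$,
$$m_j-2BD_j\ \le\ B(2r_+-1)\ \le\ \hat f_j\ \le\ B(1-2r_-)\ \le\ M_j+2BD_j .$$
Since $m_j\le f(t)\le M_j$ on $\bar I_j$, this gives (3.1). Since $M_j-m_j\le\omega(f;\Delta_j)$, (3.2) follows. //

For $t_j=j/J$ and $u_{jk}=(2k-1)/(2K)$ we have $D_j=1/(2K)$, so that (3.2) reads
$$\|\hat f-f\|_\infty\le B/K+\omega(f;1/J).$$
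If $f$ is Lipschitz of order $\gamma\in(0,1]$, the choice $J=\lceil K^{1/\gamma}\rceil$ recovers the rate $O(n^{-\gamma/(\gamma+1)})$ of Karr and Serfling.

**4. The bound in $L^p$ $(1\le p<\infty)$.** To state the second theorem of Karr and Serfling, write $t_{jk}=t_{j-1}+v_{jk}\Delta_j$, so that $0\le v_{jk}<1$, and introduce the two-dimensional discrepancy
$$D_j^{(2)}=\sup_{0<y,z\le1}\Bigl|\frac1K\#\{k:v_{jk}<y,\ u_{jk}<z\}-yz\Bigr| .$$
Their Theorem 4.1 asserts (4.2) below, with $C_1$ depending only on $B$ and $V(f)$, and $C_2$ only on $B$, $V(f)$ and $p$. We deduce it from the stronger inequality (4.1).

THEOREM 4.1. *Let $f$ be of bounded variation with $|f|\le B$ on $[0,1]$, and let $\hat f$ be defined by* (2.1). *Then for $1\le p<\infty$,*
$$\|\hat f-f\|_p\le 2B\max_{1\le j\le J}D_j+V(f)\,\Delta^{1/p}.\tag{4.1}$$
*In particular, with $C_1=2B$ and $C_2=V(f)$,*
$$\|\hat f-f\|_p\le C_1\max_{1\le j\le J}\bigl(D_j^{(2)}\bigr)^{1/2}+C_2\,\Delta^{1/(2p)}.\tag{4.2}$$

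PROOF. By (3.1) and the triangle inequality in $L^p$,
$$\|\hat f-f\|_p\le 2B\max_jD_j+\Bigl\|\sum_j(M_j-m_j)1_{I_j}\Bigr\|_p\le 2B\max_jD_j+\Delta^{1/p}\sum_j(M_j-m_j).$$
Each $M_j-m_j$ is at most the variation of $f$ on $\bar I_j$, and these variations add up to $V(f)$. This proves (4.1). Taking $y=1$ in the definition of $D_j^{(2)}$ shows that $D_j\le D_j^{(2)}$. Since $D_j^{(2)}\le1$ and $\Delta\le1$, (4.2) follows. //

One may also admit $v_{jk}=1$, that is, sampling at the right endpoint of $I_j$. The proofs of (3.1), (3.2) and (4.1) are unchanged, because $m_j$ and $M_j$ refer to $\bar I_j$. Taking $y=z=1$ shows that at most $KD_j^{(2)}$ indices have $v_{jk}=1$. Hence $D_j\le2D_j^{(2)}$, and (4.2) holds in this wider setting with $C_1=4B$.

Unlike (4.2), the bound (4.1) does not depend on where the $t_{jk}$ lie within their intervals. The equally spaced design of Section 3 may therefore be used again.

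COROLLARY 4.1. *Under the assumptions of Theorem* 4.1, *let $J=\lceil K^p\rceil$, $t_j=j/J$ and $u_{jk}=(2k-1)/(2K)$. Then for any $t_{jk}\in I_j$,*
$$\|\hat f-f\|_p\le\bigl(B+V(f)\bigr)(2/n)^{1/(p+1)}.\tag{4.3}$$

PROOF. The right-hand side of (4.1) equals $B/K+V(f)J^{-1/p}$, which is at most $(B+V(f))/K$. Also $n=JK\le2K^{p+1}$. //

The corresponding rate announced in the introduction of Karr and Serfling (1981) is $O((\log n)^{1/2}n^{-1/(2p+2)})$. (Their display (4.13) has $2p+1$ in place of $2p+2$; (4.3) is faster on either reading.) No other design improves the order of (4.3) in the worst case, as long as the estimator (2.1) is used.

PROPOSITION 4.1. *Let $1\le p<\infty$. For any fixed $J$, $K$, $\{t_j\}$, $\{t_{jk}\}$ and $\{u_{jk}\}$, there is an $f$ with $|f|\le B$ and $V(f)\le2B$ for which the estimator* (2.1) *satisfies*
$$\|\hat f-f\|_p\ge\tfrac12B\,n^{-1/(p+1)}.$$

PROOF. Since $n=JK$, either $K\le n^{1/(p+1)}$ or $J\le n^{p/(p+1)}$. In the first case take $f\equiv B/(2K)$. The values of $\hat f$ are integer multiples of $B/K$, so the error is everywhere at least $B/(2K)$.

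In the second case choose $j$ with $\Delta_j\ge1/J$. Let $f=-B$ to the left of the midpoint of $I_j$ and $f=B$ elsewhere. By convexity,
$$\|\hat f-f\|_p^p\ge\tfrac12\Delta_j\bigl[(B+\hat f_j)^p+(B-\hat f_j)^p\bigr]\ge B^p/J .$$
In both cases the stated bound follows. //

**5. Complements.** The count in Section 3 uses no property of the domain of $f$. It therefore also gives the following result.

THEOREM 5.1. *Let a set $T$ be partitioned into cells $A_1,\dots,A_J$, and let $f:T\to[-B,B]$. Given $t_{jk}\in A_j$ and $u_{jk}\in[0,1]$, define $\hat f$ on $A_j$ by* (2.1). *Then*
$$\sup_{t\in T}|\hat f(t)-f(t)|\le2B\max_jD_j+\max_j\sup_{s,t\in A_j}|f(s)-f(t)| .$$

PROOF. Let $m_j$ and $M_j$ be the infimum and supremum of $f$ on $A_j$. The proof of (3.1) uses only that $f(t)$ and the $f(t_{jk})$ belong to $[m_j,M_j]\subset[-B,B]$. Thus (3.1) holds for $t\in A_j$, and $M_j-m_j=\sup_{s,t\in A_j}|f(s)-f(t)|$. //

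With $T=[0,1]^d$, rectangular cells and $K^d$ observations per cell, this is Theorem 6.1 of Karr and Serfling (1981), the discrepancy being that of the $K^d$ numbers in $[0,1]$ attached to a cell.

Finally, neither coefficient in (3.2) can be reduced. For the first, let $f\equiv B(1-2v)$, where $v\in(0,1)$ differs from all the $u_{jk}$. Then $\omega(f;\cdot)=0$ and $\hat f_j-f=2B(v-F_j(v))$. Since $F_j$ is left-continuous, the supremum of $\|\hat f-f\|_\infty$ over these constants is exactly $2B\max_jD_j$.

For the second, take $u_{jk}=(2k-1)/(2K)$, and let $f=0$ at the sampling points and $f=B$ elsewhere. Then $\hat f=0$ by symmetry, so the error and each $\omega(f;\Delta_j)$ equal $B$. The discrepancy term is $B/K$, which tends to $0$ as $K\to\infty$.
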